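\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\EE{\mathsf E}
\def\PP{\mathsf P}
\def\CC{\mathcal C}
\def\DD{\mathcal D}
\def\KK{\mathcal K}
\def\RR{\mathbb R}
\def\LL{\mathbb L_X}
\def\eps{\varepsilon}

\begin{document}
\title{\textbf{A note on the absolute continuity of\\ optimal stopping times in finite-horizon\\ problems for one dimensional diffusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the optimal stopping time of a finite-horizon problem has a density before maturity. The process is a non-degenerate diffusion on the line and the continuation set lies above a curve $b$. We prove that a density exists if $b$ has bounded variation and the drift of the gain is locally bounded above by a negative constant on the continuation side of $b$. The proof rests on a criterion of independent interest: the passage time through a lower boundary of bounded variation has a density if and only if the upward variation of the boundary charges no compact null set whose gap lengths have summable square roots. If the gain is $C^{1,2}$ across the boundary, with negative drift there, then finite $p$-variation of $b$ for some $p<2$ suffices, whereas for $p=2$ the law can be purely singular.
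\end{abstract}

\noindent\textbf{MSC2020 Classification:} 60G40, 60J60, 60G30, 35R35.

\medskip
\noindent\textbf{Key words:} optimal stopping, one dimensional diffusions, free-boundary problems, first passage densities, Beurling--Carleson sets.

\section{Introduction}

This note concerns the law of the optimal stopping time in problems of the form
\begin{align}\label{intro}
\sup_{0\le\tau\le T}\EE_x\big[G(\tau,X_\tau)\big].
\end{align}
Here $T<\infty$, $X$ is a time-homogeneous, non-degenerate diffusion on $\RR$ with generator $\LL$, and it is optimal to stop at the first time $\tau_*$ at which $X_t\le b(t)$, for some curve $b$. We ask whether $\tau_*$ has a density on $(0,T)$. The atom at $T$ is disregarded throughout.

The question is suggested by De Angelis \cite{DeA}. He showed, under mild further conditions and without smooth-fit, that an increasing boundary is continuous if $H:=G_t+\LL G$ is bounded above by a negative constant near the boundary, on the continuation side. For decreasing boundaries he needed another hypothesis, and he traced the difference to the fact that the diffusion moves away from a downward jump. In probabilistic terms, the atoms of $\tau_*$ are exactly the upward jumps of $b$. So the sign condition on $H$ removes the atoms of $\tau_*$, and one may wonder whether it removes the whole singular part.

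Later work has concentrated on the boundary itself. Continuity results for two dimensional diffusions are in \cite{Pe19}. Under stronger assumptions $b$ is Lipschitz \cite{DS} and even $C^1$ \cite{DL}, and then $\tau_*$ has a density by Girsanov's theorem. When $H$ is only continuous no such regularity is available.

The literature on first passage times and caloric measure does not settle the question either. A density is known to exist for boundaries that are $C^1$ \cite{Fe,Pe02}, H\"older of order greater than $1/2$ \cite{Lee}, or $1/2$-H\"older with an additional square-integrability condition \cite{LS,LM}; see \cite{BEFS} for recent work in the last direction. The law can be singular for a $1/2$-H\"older curve \cite{KW80} and for a Brownian barrier \cite{Kr16,BS}. Monotone boundaries may be much steeper than these. The closest result we know is due to Kaufman and Wu \cite{KW89} (see also \cite{He}): on a $C^{1,1}$ graph $t=f(x)$, caloric measure and arc-length have the same null sets. It is implicit there that a continuous increasing boundary can produce a singular part, so continuity of $b$ alone cannot give a density.

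Our first result says exactly when this happens for an upper semi-continuous boundary of bounded variation. The passage time has a density if and only if the upward variation of $b$ vanishes on every compact null set whose gaps $J$ satisfy $\sum\sqrt{|J|}<\infty$. For Brownian motion we also compute the singular part. Such sets are familiar in function theory, where measures that do not charge them play a similar role; see Ivrii and Nicolau \cite{IN}. We then show that the sign condition of \cite{DeA} forces an optimal boundary of bounded variation to satisfy the criterion. In particular $\tau_*$ has a density in the piecewise monotone setting of \cite[Corollary 3.4]{DeA}. Some control on the oscillation of $b$ is indispensable. When $G$ is $C^{1,2}$ across the boundary and $H<0$ there, we prove that finite $p$-variation is sufficient for $p<2$ and is not for $p=2$.

Section 2 contains the assumptions and some elementary tools. In Section 3 we prove the first passage criterion, apply it to optimal boundaries, and then treat $p$-variation. We finish with time independent gains. There a density exists if $G$ is $C^2$ with $\LL G\ne0$ off a closed null set, and it may fail to exist, even for continuous $b$, if $\LL G$ vanishes on a set of positive measure.

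\section{Setting and Assumptions}

Let $B$ be a standard Brownian motion and let $X$ solve $dX_t=\mu(X_t)dt+\sigma(X_t)dB_t$, so that $\LL=\frac12\sigma^2\partial_{xx}+\mu\partial_x$. For $G:[0,T]\times\RR\to\RR$ put
\[
V(t,x):=\sup_{0\le\tau\le T-t}\EE_x\big[G(t+\tau,X_\tau)\big],\qquad \CC:=\{V>G\},\qquad \DD:=\{V=G\}.
\]
The standing assumptions are the following.
\begin{itemize}
\item[(\textbf{A.1})] \emph{$\mu$ and $\sigma$ are locally Lipschitz, $\sigma>0$, and $X$ does not explode.}
\item[(\textbf{A.2})] \emph{$G$ is upper semi-continuous.}
\item[(\textbf{A.3})] \emph{$V$ is finite, it is continuous on $(0,T)\times\RR$, and the entry time to $\DD$ is optimal.}
\end{itemize}
As usual $V$ is then superharmonic for $(t,X_t)$, and it is a classical solution of $V_t+\LL V=0$ in $\CC$ (cf.~\cite{PS}).

\begin{ass}\label{assb}
There is an upper semi-continuous function $b:[0,T)\to\RR$ such that $\CC=\{(t,x):0\le t<T,\ x>b(t)\}$.
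\end{ass}

For any upper semi-continuous $b$, optimal or not, we fix $X_0=x_0>b(0)$ and write
\[
\tau:=\inf\{t\ge0:X_t\le b(t)\}\wedge T,\qquad \omega(N):=\PP_{x_0}(\tau\in N)\quad\text{for Borel }N\subset(0,T).
\]
Under Assumption \ref{assb} we have $\tau=\tau_*$. The word \emph{null} refers to Lebesgue measure $|\cdot|$, and $\xi$ is a standard normal variable.

Three further conditions will be invoked separately. The first one refers to a given point of $\partial\CC$ with $0<t<T$.
\begin{itemize}
\item[(\textbf{C.1})] \emph{There are a ball $\mathcal B$ centred at the point and $\ell>0$ such that $G$ is continuous on $\overline{\mathcal B\cap\CC}$, it is $C^{1,2}$ in $\mathcal B\cap\CC$, and $H:=G_t+\LL G\le-\ell$ in $\mathcal B\cap\CC$.}
\item[(\textbf{C.2})] \emph{$b$ has bounded variation on $[0,T']$ for each $T'<T$.}
\item[(\textbf{C.3})] \emph{$b$ is bounded on $[0,T']$ for each $T'<T$, and each point of $\partial\CC$ with $0<t<T$ has a neighbourhood in $\RR^2$ where $G\in C^{1,2}$ and $H<0$.}
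\end{itemize}
Condition (\textbf{C.1}) follows from conditions (A.4) and (C.1) of \cite{DeA}. It allows $G$ to have a kink along the boundary.

Under (\textbf{C.2}) let $\beta_c^+$ and $\beta_c^-$ be the positive and negative variation of the continuous part of $b$. The \emph{upward} and \emph{downward variation} of $b$ are the positive measures
\[
\beta^+:=\beta_c^++\sum_{t>0}\big(b(t)-b(t-)\big)\delta_t,\qquad
\beta^-:=\beta_c^-+\sum_{t\ge0}\big(b(t)-b(t+)\big)\delta_t .
\]
Thus $b(t)-b(s)=\beta^+((s,t])-\beta^-([s,t))$ for $s<t$.

The \emph{gaps} of a compact set are the bounded components of its complement. A compact null set $K\subset(0,T)$ is a \emph{BC set} (a $\frac12$-Beurling--Carleson set in \cite{IN}) if the measure
\[
\rho_K:=\sum_{(a,c)\text{ gap of }K}\sqrt{c-a}\;\delta_a
\]
is finite. Single points are BC sets. Closed subsets of BC sets are BC sets, because the square root is subadditive.

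We shall use a standard covering fact. Let $\alpha,\beta$ be finite measures on an open set $O\subset\RR$ and let $E$ be Borel. Then
\begin{align}\label{cover}
\text{each $t\in E$ lies in a compact interval $I\subset O$ with $\beta(I)<\alpha(I)$}\ \Longrightarrow\ \beta(E)\le2\alpha(O).
\end{align}
Indeed each $I$ can be enlarged to an open interval with the same property, and a compact subset of $E$ has a finite subcover with overlap at most two. It follows that if $\alpha\perp\beta$, then $\alpha([t,t+h])=o\big(\beta([t,t+h])\big)$ as $h\downarrow0$, for $\beta$-a.e.~$t$.

Apply this with $\beta=\beta_c^+$ and $\alpha=\beta^-+\rho_K$. Since $\sqrt h\le\rho_K([t,t+h])$ whenever $t\in K$ and $t+h\le\max K$, we find that for every BC set $K$
\begin{align}\label{rightsteep}
\lim_{h\downarrow0}\frac{b(t+h)-b(t)}{\sqrt h}=+\infty\qquad\text{for $\beta_c^+$-a.e. }t\in K .
\end{align}

\begin{remark}\label{reduction}\normalfont
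If $b$ is locally bounded, questions about the null sets of $\omega$ reduce to Brownian motion. Let $\Lambda(x):=\int_0^xdy/\sigma(y)$. The process $\Lambda(X)$ has unit diffusion coefficient and locally bounded drift. By Girsanov's theorem and localisation, its law on $[0,T]$ is equivalent to Wiener measure restricted to the paths that stay in $\Lambda(\RR)$. Hence $\omega\ll\tilde\omega$, where $\tilde\omega$ is the Brownian passage law through $\Lambda\circ b$.

Conversely, let $\tilde\omega(N)>0$. For some rational $q$, the Brownian event $\{q<\tau\in N$, the path stays in $\Lambda(\RR)$ on $[q,T]\}$ has positive probability. On the event that $\tau>q$ and the path stays in $\Lambda(\RR)$ on $[0,q]$, the position at time $q$ has a positive density on $\Lambda((b(q),\infty))$. The Markov property then gives $\omega(N)>0$. Note also that, under (\textbf{C.2}), the upward variations of $b$ and $\Lambda\circ b$ are equivalent.
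\end{remark}

Suppose now that $X$ is a Brownian motion and let $p_t(y):=(2\pi t)^{-1/2}e^{-y^2/2t}$. For $0<t<T$ set
\[
g(t,y):=p_t(y-x_0)\,\PP\big(\text{the bridge from $(0,x_0)$ to $(t,y)$ stays strictly above $b$ on $[0,t)$}\big).
\]
This is a density of $X_t$ on $\{\tau\ge t\}$, and it is at most $(2\pi t)^{-1/2}$. If $b(t-)$ exists, $g(t,y)$ is positive for $y>b(t-)$ and zero for $y<b(t-)$. The Markov property and time reversal give
\begin{align}\label{back}
g(t,y)=\EE\big[g(t-\delta,y+B_\delta)\,;\ y+B_r>b(t-r)\text{ for }0<r\le\delta\big],\qquad0<\delta<t .
\end{align}
Imposing the constraint on the bridge only during $[0,s)$ we get
\begin{align}\label{Q}
Q_s(t,y):=\int g(s,z)p_{t-s}(y-z)\,dz\ \downarrow\ g(t,y)\qquad\text{as }s\uparrow t .
\end{align}
Each $Q_s$ is continuous on $\{t>s\}$, so $g$ is upper semi-continuous.

Finally we recall the verification argument used in our two examples, where $X$ is a Brownian motion and $G$ is continuous. Let $W\ge G$ be continuous, with $W(T,\cdot)=G(T,\cdot)$ and with bounded weak derivatives $W_t$, $W_{xx}$. Suppose that $W_t+\frac12W_{xx}\le0$ a.e., with equality on $\{W>G\}$. Then the It\^o--Krylov formula \cite{Kr} shows that $W=V$ and that (\textbf{A.3}) holds.

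\section{Absolute continuity of the optimal stopping time}

We begin with a result in which optimality plays no role.

\begin{theorem}\label{th-fp}
Let (\textbf{A.1}) hold and let $b$ be an upper semi-continuous function satisfying (\textbf{C.2}).
\begin{itemize}
\item[i)] A null Borel set $N\subset(0,T)$ has $\omega(N)>0$ if and only if it contains a BC set $K$ with $\beta^+(K)>0$. In particular, $\omega$ is absolutely continuous if and only if $\beta^+$ vanishes on all BC sets.
\item[ii)] If $X$ is a Brownian motion, then $\omega(\{t\})=\int_{b(t-)}^{b(t)}g(t,y)\,dy$, and the singular continuous part of $\omega$ is $g(t,b(t))\,\beta_c^+(dt)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Remark \ref{reduction} we may take $X$ to be a Brownian motion. The formula for atoms follows from $\{\tau=t\}=\{\tau\ge t,\ X_t\le b(t)\}$. It shows that $\omega$ and $\beta^+$ have their atoms at the same points. Let
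\[
S:=\{t\in(0,T):\ b\text{ is continuous at $t$ and }g(t,b(t))>0\}.
\]

\emph{Step 1: $S$ is covered by countably many BC sets.} We claim that
\begin{align}\label{leftsteep}
\lim_{h\downarrow0}\frac{b(t)-b(t-h)}{\sqrt h}=+\infty\qquad\text{for }t\in S .
\end{align}
Otherwise $b(t-h_n)\ge b(t)-L\sqrt{h_n}$ for some $L$ and some $h_n\downarrow0$. The event that $B_{h_n}<-L\sqrt{h_n}$ infinitely often has positive probability, hence probability one by Blumenthal's law. Then \eqref{back} gives $g(t,b(t))=0$, a contradiction.

Consequently $S$ is contained in the union of the compact sets
\[
K_n:=\big\{t\in[\tfrac1n,T-\tfrac1n]:\ \beta^+([t-h,t])\ge\sqrt h\ \text{ for }0<h<\tfrac1n\big\}.
\]
They are null by Lebesgue's differentiation theorem. A gap $(a,c)$ of $K_n$ shorter than $1/n$ satisfies $\sqrt{c-a}\le\beta^+((a,c])$, so $K_n$ is a BC set.

\medskip
\emph{Step 2: if $N$ is a null set of continuity points of $b$ and $N\cap S=\emptyset$, then $\omega(N)=0$.} We may assume that $N$ is a compact subset of $(0,T')$, with $T'<T$. Take open sets $O_k\supset N$ with $|O_k|\le2^{-k}$, and define a finite measure on $[0,T']$ by
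\[
m:=\beta^++\beta^-+\textstyle\sum_kI_{O_k}(s)\,ds .
\]
Fix $t\in N$ and translate space so that $b(t)=0$. Put
\[
M=M(h):=\sup_{h\le r\le t}\frac{m([t-r,t])}{r}.
\]
As $h\downarrow0$ we have $M\to\infty$ by the choice of the $O_k$, and $Mh\to0$ because $m(\{t\})=0$. Moreover $b(s)\ge-M(t-s)$ on $[0,t-h]$ and $b\le Mh$ on $[t-h,t]$.

Fix $\delta\in(0,t)$ and let $h<\delta/2$. The bridge from $(t-\delta,z)$ to $(t-h,y)$ stays above the line $s\mapsto-M(t-s)$ with probability
\[
1-\exp\Big(-\frac{2(z+M\delta)^+(y+Mh)^+}{\delta-h}\Big)\le\min\big\{1,4M(y+Mh)^+\big\}\Big(1+\frac{|z|}{M\delta}\Big).
\]
By \eqref{back} it follows that $g(t-h,y)\le\min\{1,4M(y+Mh)^+\}R_h(y)$, where
\[
R_h(y):=\int g(t-\delta,z)\,p_{\delta-h}(y-z)\Big(1+\frac{|z|}{M\delta}\Big)dz .
\]
The functions $R_h$ are uniformly bounded, and $R_h(y)\to Q_{t-\delta}(t,0)$ as $(h,y)\to(0,0)$. We use the Markov property at $t-h$, the reflection principle, and the inequality $\int_0^{a+c}\min\{1,4Mw\}\,dw\le a+2Mc^2$ with $a=2Mh$, $c=\sqrt h|\xi|$. They give
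\[
\omega([t-h,t])\le\EE\int_{-Mh}^{Mh+\sqrt h|\xi|}g(t-h,y)\,dy
\le2Mh\;\EE\Big[(1+\xi^2)\sup_{|y|\le Mh+\sqrt h|\xi|}R_h(y)\Big].
\]
Let $h\downarrow0$ and then $\delta\downarrow0$. By dominated convergence and \eqref{Q},
\begin{align}\label{small}
\limsup_{h\downarrow0}\frac{\omega([t-h,t])}{hM(h)}\le4g(t,b(t))=0 .
\end{align}

Given $h$, choose $r\ge h$ with $m([t-r,t])/r\ge M(h)/2$. Then $rM(r)\le2m([t-r,t])$, and $r\to0$ as $h\to0$ because $M(h)\to\infty$. So by \eqref{small}, for each $\eps>0$, the point $t$ lies in a compact interval $I\subset(0,T')$ with $\omega(I)<\eps\,m(I)$. Now \eqref{cover} gives $\omega(N)\le2\eps\,m([0,T'])$, and $\eps$ is arbitrary.

\medskip
\emph{Step 3: on $S$ we have $\omega(dt)=g(t,b(t))\beta^+(dt)$.} Let $a<c$, let $b$ be continuous at $a$, and suppose $g(a,\cdot)\le A$. A path that survives beyond time $a$ has stopped by time $c$ if $X_c\le b(c)$. It has not stopped if $\min_{[a,c]}X>\sup_{[a,c]}b$. The last supremum is at most $b(a)+\beta^+((a,c])$, and also at most $b(c)+\beta^-([a,c])$. Since $\EE|\xi|\le1$, the reflection principle yields
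\begin{align}
\omega((a,c])&\le A\big(\beta^+((a,c])+\sqrt{c-a}\big),\label{int1}\\
\Big|\omega((a,c])-\int_{b(a)}^{b(c)}g(a,y)\,dy\Big|&\le A\big(\beta^-([a,c])+\sqrt{c-a}\big).\label{int2}
\end{align}

By Step 1, the Hahn decomposition and inner regularity, it suffices to compare the two measures on BC sets $K\subset S$ such that $\beta^+(K)=0$ or $\beta^-(K)=0$. Remove the $n$ longest gaps from the convex hull of $K$. What remains is a finite union $K^{(n)}$ of intervals $[a_j,c_j]$ with endpoints in $K$. As $n\to\infty$ we have $K^{(n)}\downarrow K$. Also $\sum_j\sqrt{c_j-a_j}\to0$, because this sum is at most the sum of $\sqrt{|J|}$ over the gaps $J$ not yet removed. If $\beta^+(K)=0$, then \eqref{int1} gives $\omega(K)=0$, as required.

Suppose $\beta^-(K)=0$, and write $a^n(t):=a_j$ for $t\in[a_j,c_j]$. Apply \eqref{int2}, and then the chain rule for functions of bounded variation to each $\int_{b(a_j)}^{b(c_j)}g(a_j,y)\,dy$. The times outside $K$, which include all jump times, contribute at most $A(\beta^++\beta^-)(K^{(n)}\setminus K)$, and this tends to zero. Therefore
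\[
\omega(K)=\lim_{n\to\infty}\int_Kg\big(a^n(t),b(t)\big)\,\beta^+(dt).
\]
Since $a^n(t)\uparrow t$, it remains to show that $g(t-h,b(t))\to\gamma:=g(t,b(t))$ as $h\downarrow0$, for $t\in S$.

The functions $\phi_h(z):=g(t-2h,b(t)+\sqrt{2h}\,z)$ are uniformly bounded for small $h$. Upper semi-continuity gives $\limsup\phi_h\le\gamma$ pointwise, while $\EE\phi_h(\xi)\ge\gamma$ by \eqref{Q}. Hence $\phi_h\to\gamma$ locally in measure, and so $\EE\phi_h(\xi/\sqrt2)\to\gamma$. By \eqref{back},
\[
\big|g(t-h,b(t))-\EE\phi_h(\xi/\sqrt2)\big|\le C\,\PP\Big(\sqrt h|\xi|\ge b(t)-\sup_{[t-2h,t-h]}b\Big).
\]
The right-hand side tends to zero by \eqref{leftsteep}. Steps 1--3 prove \emph{ii)}.

\medskip
\emph{Step 4: if $K$ is a BC set of continuity points of $b$ and $\beta^+(K)>0$, then $\omega(K)>0$.} The measure $\beta^+|_K$ is non-zero and singular to $\beta^-+\rho_K$. So there is an interval such that
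\begin{align}\label{surplus}
\beta^+(K\cap[a,c])>(\beta^-+\rho_K)([a,c]).
\end{align}
After shrinking it we may assume that $a,c\in K$. Start the Brownian motion at time $a$ from Lebesgue measure on $(b(a),\infty)$, and let $\omega'$ be the resulting passage measure. Then
\[
\omega'((a,c])\ge\int_{b(a)}^\infty\PP\big(y+B_{c-a}\le b(c)\big)dy=\EE\big(b(c)-b(a)-B_{c-a}\big)^+\ge b(c)-b(a).
\]
The density of the survivors never exceeds one, so \eqref{int1} holds for $\omega'$, with $A=1$, on each gap of $K$ in $[a,c]$. Subtracting the gaps we obtain
\[
\omega'(K)\ge\beta^+(K\cap[a,c])-(\beta^-+\rho_K)([a,c])>0
\]
by \eqref{surplus}. As $g(a,\cdot)>0$ on $(b(a),\infty)$, the Markov property gives $\omega(K)>0$.

Statement \emph{i)} now follows by inner regularity. Necessity comes from \emph{ii)} and Step 1, and sufficiency from Step 4 and the formula for atoms.
\end{proof}

The downward variation does not enter the criterion. This makes precise the observation in \cite{DeA} that downward jumps escape the notice of the diffusion. Every decreasing boundary produces a density, and so does every absolutely continuous one.

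For a singular example, let $b$ be the Cantor function obtained by keeping, at each stage, the two outer intervals of relative length $a<1/2$. If $a<1/4$ the square roots of the gap lengths are summable, and $\omega$ has a singular part. If $a\ge1/4$ then $b$ is $1/2$-H\"older, so $\beta^+$ charges no BC set by \eqref{rightsteep}, and $\omega$ has a density.

We turn to optimal boundaries. The quadratic barrier in the next proof is the classical one for obstacle problems (cf.~\cite{BF}).

\begin{theorem}\label{th-os}
Let (\textbf{A.1})--(\textbf{A.3}), Assumption \ref{assb} and (\textbf{C.2}) hold.
\begin{itemize}
\item[i)] If $t_0\in(0,T)$ and (\textbf{C.1}) holds at some point of $\{t_0\}\times[b(t_0-),b(t_0)]$, then
\[
b(t_0-)=b(t_0)\qquad\text{and}\qquad\liminf_{h\downarrow0}\frac{b(t_0+h)-b(t_0)}{\sqrt h}<+\infty .
\]
\item[ii)] If $N\subset(0,T)$ is a null Borel set and (\textbf{C.1}) holds at $(t,b(t))$ for all $t\in N$, then $\omega(N)=0$.
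\end{itemize}
In particular, if (\textbf{C.1}) holds at $(t,b(t))$ for all $t\in(0,T)$, then $\tau_*$ has a density on $(0,T)$.
\end{theorem}

\begin{proof}
\emph{i)} The function $u:=V-G$ is continuous on $\overline{\mathcal B\cap\CC}$, vanishes on $\DD$, and satisfies $u_t+\LL u\ge\ell$ in $\mathcal B\cap\CC$. Choose $\kappa>0$ so small that $\kappa\,\LL(x-x_1)^2\le\ell$ in $\mathcal B$, for every $x_1$ in the projection of $\mathcal B$ on the $x$-axis.

Suppose that $b(t_0-)<b(t_0)$. Then there is a rectangle $[t_1,t_0)\times[x_1-r,x_1+r]\subset\mathcal B\cap\CC$ whose side at $t=t_0$ lies in $\DD$. By continuity, $u\le\kappa r^2$ on the rectangle if $t_1$ is close to $t_0$. The maximum principle gives $u\le\kappa(x-x_1)^2$ there. Thus $u(t_1,x_1)=0$, which is impossible at a point of $\CC$.

So (\textbf{C.1}) holds at $(t_0,b(t_0))$, and we move the origin to this point. Suppose that $b(t)/\sqrt t\to\infty$ as $t\downarrow0$, and let $s$ be an upper bound for $\sigma$ in $\mathcal B$. There is $h_0>0$ such that $b(t)\ge s\sqrt{8t}$ on $[0,h_0]$. For small $r$ the set
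\[
\mathcal U_r:=\CC\cap\{0\le t\le h_0,\ x<r\}\subset\{s\sqrt{8t}<x<r\}
\]
lies in $\mathcal B$, and $(t,X_t)$ can leave it only through $\DD$ or through $\{x=r\}$. In $\mathcal U_r$ the function $w:=x^3-4s^2tx$ satisfies
\[
\tfrac12x^3\le w\le x^3,\qquad w_t+\LL w\le-s^2x+3|\mu|x^2 .
\]
Fix $r_0$ so small that the last expression is negative in $\mathcal U_{r_0}$. The maximum principle gives $u\le Aw\le Ax^3$ in $\mathcal U_{r_0}$, with $A:=2r_0^{-3}\sup_{\mathcal B\cap\CC}u$.

Now take $r<r_0$ with $Ar\le\kappa/4$, and put $x_1:=r/2$. Then $u\le\kappa(x-x_1)^2$ wherever the process can leave $\mathcal U_r$, and hence in all of $\mathcal U_r$. So $u(0,x_1)=0$, although $x_1>b(0)$. This contradiction proves \emph{i)}.

\emph{ii)} Let $K\subset N$ be a BC set. By \emph{i)}, $\beta^+$ has no atoms in $K$ and the limit in \eqref{rightsteep} holds at no point of $K$. Hence $\beta^+(K)=0$, and Theorem \ref{th-fp} gives $\omega(N)=0$.
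\end{proof}

Since $\beta^+((t_1,t_2])=0$ when $b$ is decreasing on $[t_1,t_2]$, Theorems \ref{th-fp} and \ref{th-os} imply

\begin{coroll}
Let (\textbf{A.1})--(\textbf{A.3}) and Assumption \ref{assb} hold. Suppose that $[0,T)$ is a locally finite union of compact intervals, and that on each of them either $b$ is decreasing, or $b$ is increasing and (\textbf{C.1}) holds at the points $(t,b(t))$, $t>0$. Then $\tau_*$ has a density on $(0,T)$.
\end{coroll}

If $G$ has no kink along the boundary, bounded variation can be relaxed. We shall use the following theorem of Caffarelli, Petrosyan and Shahgholian \cite{CPS} on global solutions, stated here with time reversed. Let $w\ge0$ solve $w_t+c_1w_{xx}=c_2I_{\{w>0\}}$ on $[0,\infty)\times\RR$, with constants $c_1,c_2>0$. If $w\le C(1+t+x^2)$ and the origin is a free-boundary point, then $w_t\ge0$.

\begin{theorem}\label{th-p}
Let (\textbf{A.1})--(\textbf{A.3}), Assumption \ref{assb} and (\textbf{C.3}) hold. Then $\omega$ vanishes on all sets of Hausdorff dimension less than one. If moreover, for some $p<2$, $b$ has finite $p$-variation on $[0,T']$ for each $T'<T$, then $\tau_*$ has a density on $(0,T)$.
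\end{theorem}

\begin{proof}
We first show that for each compact $I\subset(0,T)$ and each $\eps\in(0,\frac12)$ there is $\delta>0$ such that
\begin{align}\label{little}
b(t+h)-b(t)\le\eps\sqrt h\qquad\text{for }t\in I,\ 0<h\le\delta .
\end{align}
Near the compact set $\Gamma:=\partial\CC\cap(I\times\RR)$, the function $u=V-G$ belongs to $W^{1,2}_q$ for all $q<\infty$ and solves $u_t+\LL u=-HI_{\{u>0\}}$ (cf.~\cite{BL}).

Let $\Sigma(z,r)$ be the supremum of $u$ over $z+[-r^2,r^2]\times[-r,r]$. Then $\Sigma(z,r)\le Cr^2$ for $z\in\Gamma$ and $r\le r_0$, with $r_0$ small. To recall the standard argument, suppose otherwise. Choose $z_n$ and $r_n\to0$ such that $r_n^{-2}\Sigma(z_n,r_n)$ tends to infinity and is at least half the supremum of $r^{-2}\Sigma(z,r)$ over $z\in\Gamma$, $r\in[r_n,r_0]$. Rescale parabolically about $z_n$ by $r_n$, and divide by $\Sigma(z_n,r_n)$. A subsequence converges to a non-zero, non-negative solution of a backward heat equation on $\RR^2$, with quadratic growth and vanishing at the origin. Such a solution is a polynomial of parabolic degree at most two, and non-negativity makes it constant, a contradiction.

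If \eqref{little} fails, there are $t_n\in I$ and $h_n\downarrow0$ with $b(t_n+h_n)>b(t_n)+\eps\sqrt{h_n}$. Along a subsequence the functions
\[
w_n(t,x):=h_n^{-1}u\big(t_n+h_nt,\ b(t_n)+\sqrt{h_n}\,x\big)
\]
converge locally uniformly to a solution $w\ge0$ of $w_t+c_1w_{xx}=c_2I_{\{w>0\}}$ with quadratic growth. It satisfies $w(0,0)=0$, and $w(1,x)=0$ for $x\le\eps$. Apply the maximum principle in $\CC$ to $u-\kappa\big((x-x_1)^2+t-t_n\big)$, with $\kappa$ small and $x_1\downarrow b(t_n)$. In the limit we get
\[
\sup_{[0,r^2]\times[-r,r]}w\ge\kappa r^2\qquad\text{for all }r>0 .
\]
So the origin is a free-boundary point, and \cite{CPS} gives $w_t\ge0$. But then $w=0$ on $[0,1]\times(-\infty,\eps]$, which contradicts the last display for $r=\eps$. This proves \eqref{little}.

Both \eqref{little} and finite $p$-variation pass from $b$ to $\Lambda\circ b$. By Remark \ref{reduction} we may therefore take $X$ to be a Brownian motion from now on. For $z\in(0,1]$ let $D_r:=z+B_r+\eps\sqrt{r+z^2}$. It\^o's formula shows that $(r+z^2)^{-\eps/8}D_r^{1-\eps}$ is a supermartingale until $D$ hits zero. On $[\delta/2,\delta]$ the drift of $D$ is bounded, so the conditional probability that $D$ stays positive there is at most $C\min\{1,D_{\delta/2}\}\le CD_{\delta/2}^{1-\eps}$. Hence
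\[
\PP(D>0\text{ on }[0,\delta])\le Cz^{1-2\eps}.
\]
By \eqref{back} and \eqref{little}, $g(a,b(a)+z)\le Cz^{1-2\eps}$ for all $z>0$, locally uniformly in $a\in(0,T)$. Using \eqref{little} once more, for small $h$,
\[
\omega((a,a+h])\le\EE\int_0^{\sqrt h(1+|\xi|)}g(a,b(a)+z)\,dz\le Ch^{1-\eps}.
\]
As $\eps$ is arbitrary, the first claim follows.

For the second, take $\alpha\in(\frac12,\frac1p)$, where we may assume $p\ge1$. Set
\[
E_n:=\{t\in[0,T']:\ |b(s)-b(t)|\le n|s-t|^\alpha\text{ for all }s\in[0,T']\}.
\]
We have $|b(t)-b(s)|^p\le|v(t)-v(s)|$ for a bounded increasing function $v$. At a point outside $\bigcup_nE_n$ the measure $dv$ has infinite upper $p\alpha$-density. These points thus form a set of dimension at most $p\alpha<1$, which $\omega$ does not charge.

If $E_n\neq\emptyset$, the function $\tilde b(s):=\sup_{t\in E_n}\big(b(t)-n|s-t|^\alpha\big)$ is $\alpha$-H\"older, lies below $b$, and equals $b$ on $E_n$. On $\{\tau\in E_n\}$ the passage times through $b$ and $\tilde b$ coincide. The latter has a density, as does the passage time through any curve that is H\"older of order greater than $1/2$ \cite{Lee}. So $\omega$ is absolutely continuous.
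\end{proof}

The exponent in Theorem \ref{th-p} is optimal, and (\textbf{C.2}) cannot be dropped from Theorem \ref{th-os}. The lacunary curve below follows the idea of Kaufman and Wu \cite{KW80}, with the square-summability threshold of Lewis and Silver \cite{LS}. We include a short proof that its passage law is singular. The point for us is that such a curve can be an optimal boundary.

\begin{theorem}\label{th-ex}
Let $X$ be a Brownian motion started at $x_0=1$. There is a continuous gain function $G$, of class $C^{1,2}$ on $[0,T)\times\RR$, such that (\textbf{A.3}), Assumption \ref{assb} and (\textbf{C.3}) hold, $b$ is $1/2$-H\"older (hence of finite $2$-variation), and $\omega$ is a non-zero singular continuous measure.
\end{theorem}

\begin{proof}
\emph{Step 1: one oscillation.} Put $\Psi(r,y):=(y/r)p_r(y)$. For a smooth boundary $b$ with $|b|\le\frac12$, the passage density $f_b$ is continuous, vanishes at $0$, and solves (cf.~\cite{Fe,Pe02})
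\[
f_b(t)=\Psi(t,1-b(t))+\KK_bf_b(t),\qquad\KK_bf(t):=\int_0^t\Psi\big(t-s,b(t)-b(s)\big)f(s)\,ds .
\]
Let $\eps>0$ be small and let $w(t):=\eps\lambda^{-1/2}\sin\lambda t$. On continuous $2\pi$-periodic functions the operator
\[
\KK\Theta(\theta):=\int_0^\infty\Psi\big(r,\eps(\sin\theta-\sin(\theta-r))\big)\Theta(\theta-r)\,dr
\]
has norm at most $3\eps$. Hence $\Theta=1+\KK\Theta$ has a unique solution, and the Neumann series gives
\begin{align}\label{Theta}
\Theta(\theta)=1+\sqrt2\,\eps\sin(\theta+\pi/4)+O(\eps^2).
\end{align}
Denote its mean by $\bar\Theta$, and put $\tilde f(t):=f_b(t)\Theta(\lambda t)$. We claim that $\bar\Theta=1$ and that $f_{b+w}-\tilde f\to0$ uniformly on $[0,T]$ as $\lambda\to\infty$.

The bound $|\Psi(r,y+y')-\Psi(r,y)-\Psi(r,y')|\le Cr^{-2}|yy'|$ shows that $\KK_{b+w}-\KK_b-\KK_w$ has norm $O(\lambda^{-1/2}\log\lambda)$ on $C[0,T]$. In the norm $\sup_te^{-\gamma t}|f(t)|$, with $\gamma$ large and fixed, we have $\|\KK_b\|\le\frac14$ and $\|\KK_w\|\le3\eps$. So $(1-\KK_{b+w})^{-1}$ stays bounded as $\lambda\to\infty$.

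Next, $\KK_w\tilde f(t)=f_b(t)\,\KK\Theta(\lambda t)+o(1)$ by scaling and uniform continuity of $f_b$. Also $\KK_b\tilde f=\bar\Theta\,\KK_bf_b+o(1)$ by the Riemann--Lebesgue lemma. Both errors are uniform in $t$. Therefore
\[
(1-\KK_{b+w})(\tilde f-f_{b+w})=(1-\bar\Theta)\KK_bf_b+o(1).
\]
For $b=0$ we have $\KK_b=0$, and so $\int_0^Tf_w\to\bar\Theta\int_0^Tf_0$. Comparison with constant boundaries gives $\int_0^Tf_w\to\int_0^Tf_0$. Hence $\bar\Theta=1$, and the claim follows for every $b$. Together with \eqref{Theta} it yields
\begin{align}\label{hell}
\lim_{\lambda\to\infty}\int_0^T\sqrt{f_{b+w}}\,dt=\Big(1-\frac{\eps^2}{8}+O(\eps^3)\Big)\int_0^T\sqrt{f_b}\,dt,
\end{align}
where the factor in brackets does not depend on $b$.

\medskip
\emph{Step 2: the curve.} Put $\eps_n:=\eps/\sqrt n$, $b_0:=0$ and $b_n(t):=b_{n-1}(t)+\eps_n\lambda_n^{-1/2}\sin\lambda_nt$, with $\lambda_{n+1}\ge4\lambda_n\ge4$. Let $b:=\lim b_n$. By \eqref{hell}, if each $\lambda_n$ is large enough, the numbers $a_n:=\int_0^T\sqrt{f_{b_n}}$ satisfy $a_n\le(1-\eps_n^2/10)a_{n-1}$. Hence $a_n\to0$.

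The closed set $F_n:=\{t\in[0,T]:f_{b_n}(t)\le1\}$ has $|[0,T]\setminus F_n|\le a_n$ and $\int_{F_n}f_{b_n}\le a_n$. Brownian motion crosses a smooth curve as soon as it touches it, so the passage time is a.s.\ continuous under uniform perturbations of $b_n$. Since $\|b-b_n\|_\infty\le2\lambda_{n+1}^{-1/2}$, we can also choose $\lambda_{n+1}$ so large that $\omega(F_n)\le2a_n$. Then $\omega$ is singular. It is non-zero and has no atoms, because $b$ is bounded and continuous. Finally,
\[
|b(t+h)-b(t)|\le\sqrt h\sum_n\eps_n\min\big\{(\lambda_nh)^{1/2},2(\lambda_nh)^{-1/2}\big\}\le\sqrt h\,\eta(h),
\]
for an increasing function $\eta\le C\eps$ with $\eta(0+)=0$.

\medskip
\emph{Step 3: the gain.} We use a regularised signed distance to the graph of $b$. Let $\zeta$ be a smooth probability density supported in $[-1,1]$, and set
\[
\Phi(t,y):=y+\int b(t-y^2r)\zeta(r)\,dr .
\]
For $y\ne0$, differentiating the mollifier gives $|\Phi_y-1|+|y\Phi_{yy}|+|y\Phi_t|\le C\eta(y^2)$. For small $\eps$ the map $\Phi(t,\cdot)$ thus has an inverse $Y(t,\cdot)$, which has the sign of $x-b(t)$.

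Off the graph, $(Y^2)_t$ and $(Y^2)_{xx}-2$ are bounded by $C\eta(Y^2)$. On the graph $(Y^2)_t=0$, because $Y^2(t+h,b(t))=o(|h|)$. Hence $Y^2\in C^{1,2}$, and $(Y^2)_t+\frac12(Y^2)_{xx}\ge\frac12$ everywhere if $\eps$ is small.

Choose a smooth $\chi>0$ with $\chi=1$ on $(-\infty,1]$ and $z^2\chi(z)$ bounded on $[0,\infty)$. Define
\[
W:=-(Y\wedge0)^2,\qquad G:=-Y^2\chi\Big(\frac{Y}{T-t}\Big)\ \text{ for }t<T,\qquad G(T,\cdot):=W(T,\cdot).
\]
Then $G$ is continuous, $W\ge G$ and $\{W>G\}=\{t<T,\ x>b(t)\}$. The verification argument of Section 2 gives $V=W$. Moreover $H\le-\frac12$ on the neighbourhood $\{t<T,\ Y<T-t\}$ of the boundary, so (\textbf{C.3}) holds.
\end{proof}

For a time independent gain the boundary is automatically monotone, and the sign condition is needed only almost everywhere. In the problems of Cox and Peskir \cite{CP}, jumps of the boundary correspond to \emph{intervals} on which $\LL G$ vanishes. For singular parts the relevant objects are \emph{sets of positive measure}. The example below uses the link between optimal stopping and reversed barriers studied in \cite{McC,DeA18}.

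\begin{prop}\label{pr-ti}
Let $G$ be time independent. Let $Z$ be the complement of the open set of points near which $G$ is $C^2$ and $\LL G\ne0$.
\begin{itemize}
\item[i)] If (\textbf{A.1})--(\textbf{A.3}) and Assumption \ref{assb} hold, then $b$ is increasing. If also $Z\cap[b(0),b(T-))$ is null, then $\tau_*$ has a density on $(0,T)$.
\item[ii)] Let $X$ be a Brownian motion, let $T=1$, and let $Z_0\subset(0,1)$ be any compact, nowhere dense set of positive measure. There is $G\in C^2(\RR)$ with $Z=Z_0\cup\{1\}$ such that (\textbf{A.3}) and Assumption \ref{assb} hold, $b$ is continuous, and $\omega$ has a non-zero singular part.
\end{itemize}
\end{prop}

\begin{proof}
\emph{i)} The map $t\mapsto V(t,x)$ is decreasing. So $b$ is increasing and right-continuous, and (\textbf{C.2}) holds. If $x\notin Z$ and $x\le b(t)$ for some $t<T$, then $\LL G(x)<0$, since otherwise Dynkin's formula would make a short wait profitable. Hence (\textbf{C.1}) holds at all $(t,x)\in\partial\CC$ with $0<t<T$ and $x\notin Z$. A jump of $b$ would contain such a point, so $b$ is continuous by Theorem \ref{th-os}~\emph{i)}.

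It follows that $b$ maps $\beta^+$ to Lebesgue measure on $[b(0),b(T-))$, and so $\beta^+(b^{-1}(Z))=0$. For a null set $N$, Theorem \ref{th-fp} gives $\omega(N\cap b^{-1}(Z))=0$, and Theorem \ref{th-os}~\emph{ii)} gives $\omega(N\setminus b^{-1}(Z))=0$.

\emph{ii)} Take a smooth function $\varphi$ on $(-\infty,1]$, affine on $(-\infty,0]$, with $\varphi(0)=0$, $\varphi(1)=1$, $\varphi'\ge0$ and $\{\varphi'=0\}=Z_0$. It is strictly increasing, and we let $b:=\varphi^{-1}$. The set $K:=\varphi(Z_0)$ is null, and $|\varphi(J)|\le C|J|^2$ for each gap $J$ of $Z_0$. So $K$ is a BC set with $\beta^+(K)=|Z_0|>0$, and Theorem \ref{th-fp} gives $\omega(K)>0$. It remains to find a gain for which $b$ is optimal.

Let $\widehat X$ be a Brownian motion with initial density $\pi(y):=c\,((y-1)^+)^2e^{-y}$. Let $\hat\tau$ be its passage time through the decreasing boundary $s\mapsto b(1-s)$. If $\hat\tau\in(s,s+h]$, then $\widehat X$ first reaches the level $b(1-s)$ during $(s,s+h]$. The passage density at time $r$ to any level not exceeding $1$ is at most $C\int_0^\infty z^2\Psi(r,z)\,dz=C'\sqrt r$. So $\hat\tau$ has a density $k(s)\le C'\sqrt s$ on $(0,\infty)$.

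For $1-s\notin K$ the boundary is smooth near $s$, so $k$ is continuous and positive there, by boundary regularity and Hopf's lemma. On $\{\hat\tau<\infty\}$ the position $\widehat X_{\hat\tau}$ therefore has the density
\[
\nu(y):=k(1-\varphi(y))\,\varphi'(y)\,I_{\{y<1\}} .
\]
This function is continuous, and it is positive exactly on $(-\infty,1)\setminus Z_0$. Choose $G$ with $\frac12G''=\pi-\nu$. Then $G\in C^2(\RR)$ and $Z=Z_0\cup\{1\}$.

Let $q(s,\cdot)\le\sup\pi$ be the density of $\widehat X_s$ on $\{\hat\tau>s\}$, and put $u(t,y):=\int_0^{1-t}q(s,y)\,ds$. Dynkin's formula at time $\hat\tau\wedge(1-t)$ gives, in the sense of distributions,
\[
\tfrac12u_{yy}(t,y)=q(1-t,y)+\nu(y)I_{\{y>b(t)\}}-\pi(y),\qquad u_t(t,y)=-q(1-t,y).
\]
Thus $u$ has bounded weak derivatives $u_t$ and $u_{yy}$. Its continuous version is positive exactly on $\{t<1,\ y>b(t)\}$. The function $W:=G+u$ satisfies $W_t+\frac12W_{yy}=-\nu I_{\{y\le b(t)\}}$, and the verification argument gives $V=W$.
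\end{proof}

Theorem \ref{th-os} uses optimality only through the continuity of $u=V-G$ and the inequality $u_t+\LL u\ge\ell$ near the boundary. It therefore also covers problems with a discount rate $r(x)\ge0$ and a running cost $C(t,x)$, whenever $V$ is continuous and solves $V_t+\LL V-rV=C$ classically in $\CC$. One replaces $H$ by $G_t+\LL G-rG-C$ in (\textbf{C.1}). Upper boundaries are treated by changing the sign of $x$.

One case remains open. If $G$ may have a kink along the boundary, so that only (\textbf{C.1}) is available, our results show that finite $p$-variation gives a density for $p=1$ and need not for $p=2$. We do not know where the threshold lies.

\end{document}
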